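\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wpo}{wp~$\to1$}
\numberwithin{equation}{section}

\title{On the Limits of Metropolis Walks for Quantile\\ Quasi-Posteriors in Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the complexity bounds of Belloni and Chernozhukov for quasi-Bayesian estimation can be extended in their motivating case of discontinuous quantile moments. We work in one explicit model: median regression with $d$ parameters, $2d$ moment conditions, Gaussian data, and a sample size $n$ that is polynomial and superlinear in $d$. The walk is confined to the approximate support of the quasi-posterior. Ignoring logarithmic factors, their theory requires $n\gg d^5$. We show that, for $n\gg d^3$, the global conductance $\phi$ of the best Gaussian walk satisfies $1/\phi^2\approx d+d^5/n$. For $n\ll d^3$, we show that $1/\phi$ is at least exponential in $\sqrt{d^3/n}$ for every symmetric proposal density chosen without reference to the over-identifying instruments. The Gaussian walk attains this exponent.

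Asymptotic normality alone does not secure fast computation from a point of the approximate support. For $d^3\ll n\ll d^4$, the quasi-posterior converges to the normal distribution in total variation. Yet the Gaussian walk with the standard optimal scaling, started at the mode, stays there for superpolynomially many steps.
\end{abstract}

\section{Introduction}

Quasi-Bayesian estimators replace the maximization of a criterion function by integration against its exponential (Chernozhukov and Hong \cite{CH}). Their appeal is largely computational, since a Metropolis walk can be run on a criterion that is neither concave nor continuous. Belloni and Chernozhukov \cite{BC}, henceforth BC, put this practice on a rigorous footing. They assumed that the criterion is uniformly close to a quadratic on the approximate support of the quasi-posterior. They proved that the conductance $\phi$ of a Gaussian walk then satisfies $1/\phi=O_p(d)$, so that the walk mixes in polynomial time from any point of that support. They also asked whether other walks have better rates, and whether lower bounds can be proved.

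The example that motivates their theory is built from quantile moments. At the median it reads
\begin{equation}\label{crit}
Q_n(\theta)=-\tfrac12|S_n(\theta)|^2,\qquad
S_n(\theta)=\frac1{\sqrt n}\sum_{i=1}^n\sgn(Y_i-X_i'\theta)\,Z_i ,
\end{equation}
where $X_i\in\RR^d$ are regressors and $Z_i$ are instruments. This criterion is constant on the cells cut out by $n$ hyperplanes. For such moments, BC's growth condition ZE.3 requires $d^5\ln^2n/n\to0$. It is natural to ask how much of this demanding condition is needed by the algorithm, and how much only by the proof.

We answer this question, up to logarithmic factors, for an over-identified model with Gaussian data and $n$ polynomial in $d$. There are three findings.

First, the exponent five can be lowered to three, and no further. BC's bound $1/\phi=O_p(d)$ holds for their own walk as soon as $n\ge d^3\ln^2n$. If $n=o(d^3/\ln^2n)$, then $1/\phi$ is superpolynomial for every symmetric proposal density. The density may even depend on the regressors and responses.

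Second, above this threshold the smallest value of $1/\phi^2$ among Gaussian walks is $d+d^5/n$. It equals the rate $d$ familiar from smooth targets when $n\ge d^4$, and it rises to BC's rate $d^2$ at the threshold.

Third, the uniform approximation assumed by BC cannot be replaced by the central limit theorem (CLT) that it implies. Between $n=d^3$ and $n=d^4$ the CLT holds in total variation, and the textbook step size $2.38/\sqrt d$ has its usual stationary acceptance rate $0.234$. Nevertheless, this walk is frozen when started at the maximizer of $Q_n$.

All three findings come from the gap between typical and extreme fluctuations of the criterion. In local coordinates, the noise in $Q_n$ changes over a distance $h$ by a random amount with standard deviation $(dh/\sqrt n)^{1/2}$. The quasi-posterior is governed by such typical changes. A maximizer, however, is the best of exponentially many candidates, and it stands above its neighbors by $\sqrt d$ standard deviations. Shorter steps reduce this advantage only until they resolve single cells. At that scale, $d$ hyperplanes through one vertex still create a jump of order $\sqrt{d^3/n}$.

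Our work is related to several lines of research. For smooth and strongly log-concave targets, Dwivedi, Chen, Wainwright and Yu \cite{DCWY} and Andrieu, Lee, Power and Wang \cite{ALPW} showed that the Gaussian walk needs about $d$ steps. Such bounds survive bounded perturbations of the log-density, but our uniform bound on the perturbation in (\ref{crit}) is of order $(d^5\ln^2n/n)^{1/4}$. Tang and Yang \cite{TY} extended BC's program to the Langevin algorithm from a warm start. Their quantile example uses the check loss, which is convex and continuous. Neal, Roberts and Yuen \cite{NRY} found scaling limits for discontinuous product densities.

On the side of lower bounds, Lee, Shen and Tian \cite{LST} designed smooth targets on which Metropolized samplers are slow. Bandeira, Maillard, Nickl and Wang \cite{BMNW} constructed posteriors for which local chains fail from a cold start. Chewi et al.\ \cite{Chewi} proved oracle lower bounds for Gaussian sampling. In our example the obstruction is the sampling noise of a standard criterion, and it lies at the center of the approximate support. We are not aware of earlier lower bounds for this criterion.

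Several of our tools are borrowed. Bounding the conductance through points of high rejection probability is standard \cite{RT,LST}, and the mechanism resembles the sticking of pseudo-marginal chains \cite{AR}. Our positive result follows the scheme of Lov\'asz and Simonovits \cite{LS} and BC, but needs a new iso-perimetric inequality. We obtain it from a variant of the heat flow map of Kim and Milman \cite{KM}, which was applied to Lipschitz perturbations in \cite{FMS,BP}. We drive the flow by the smoothed log-density instead of the logarithm of the smoothed density. The resulting map is approximate, in the spirit of L\"uscher's truncated trivializing maps \cite{Lu}, and its error can be written down exactly.

Section \ref{sec:setup} describes the model and states the CLT. Section \ref{sec:sampling} contains the main results and their proofs. Section \ref{sec:int} draws the consequences for integration. The empirical process estimates are proved in the Appendix.

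\begin{remark}[Notation]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(x,r)$ for a closed ball. The vector $G$ is standard normal in $\RR^d$, with density $\varphi$, and is independent of the data. We set $\sgn0=-1$. Positive constants $c,C$ may change from line to line and depend only on the number $\delta$ in M.2 below. Inequalities are asserted for large $n$, and ``\wpo'' means with probability tending to one.
\end{remark}

\section{The Setup and The Problem}\label{sec:setup}

The following conditions are in force throughout the paper.
\begin{itemize}
\item[\textbf{M.1}] The triples $(X_i,V_i,e_i)$, $i\le n$, are i.i.d., with independent components $X_i\sim N(0,I_d)$, $V_i\sim N(0,I_d)$ and $e_i\sim N(0,2/\pi)$. The response is $Y_i=X_i'\theta_0+e_i$, and the instruments are $Z_i=(X_i,V_i)\in\RR^{2d}$. The prior is flat on $\Theta=B(\theta_0,1)$.
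\item[\textbf{M.2}] We have $d\to\infty$ and $d^{1+\delta}\le n\le d^{1/\delta}$ for a fixed $\delta\in(0,1/5)$.
\end{itemize}
The criterion (\ref{crit}) is then BC's quantile criterion with the efficient weighting matrix. The variance of $e_i$ is chosen to make the limiting covariance the identity. The model is of the type studied in Section 5.2 of BC, with smoothness index $1/2$, although their bounded envelope holds here only \wpo. We do not use their theorem on Z-estimation.

We adopt BC's local parameter. Split $S_n(\theta_0)=(s,\zeta)$ into two vectors in $\RR^d$, and put $\lambda=\sqrt n(\theta-\theta_0)-s$. It ranges over $\Lambda=B(-s,\sqrt n)$. Write $S(\lambda)=(S_1(\lambda),S_2(\lambda))$ for $S_n(\theta)$ as a function of $\lambda$, and
$$
\ln\ell(\lambda)=\tfrac12|\zeta|^2-\tfrac12|S(\lambda)|^2 .
$$
The quasi-posterior density $f$ is proportional to $\ell$ on $\Lambda$. The approximate support is $K=B(0,2\sqrt d)$, and $\Pi$ denotes the quasi-posterior conditioned on $K$.

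Our bounds are expressed through
$$
L=\ln n,\qquad \rho=(d^3/n)^{1/2},\qquad a=(d^4/n)^{1/4},\qquad r_0=(a^2L)^{1/3}.
$$
Each of the ratios $(d^2/n)/\rho$, $\rho/a^{4/3}$ and $a^{4/3}/d$ is a positive power of $d/n$. Hence, for every fixed $k$,
\begin{equation}\label{scales}
d^2L^k/n=o(\rho),\qquad \rho L^k=o(r_0^2),\qquad r_0^2L^k=o(d).
\end{equation}

\begin{theorem}[CLT for the Quasi-Posterior]\label{thm:clt}
Under M.1 and M.2, $\int_Kf\to_p1$, and \wpo\ all maximizers of $\ell$ over $\Lambda$ lie in $K$. If in addition $d^3\ln^2n/n\to0$, then
$$\int_\Lambda|f(\lambda)-\varphi(\lambda)|\,d\lambda=o_p(1).$$
\end{theorem}

Theorem \ref{thm:clt} is a by-product of our proofs. It supplies the statistical benchmark for the computational results.

\medskip\noindent\textbf{The Problem of the Paper.} We have three tasks.
\begin{itemize}
\item[\textbf{I.}] Find the conductance of the Gaussian walk on $K$ as a function of $d$, $n$ and the step size.
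\item[\textbf{II.}] Find the sample size below which changing the symmetric proposal cannot restore polynomial conductance.
\item[\textbf{III.}] Decide whether the slow behavior occurs at a starting point that a statistician would use.
\end{itemize}

\section{The complexity of sampling using random walks}\label{sec:sampling}

\subsection{Set-Up and Main Results}

Let $q$ be a probability density on $\RR^d$ with $q(x)=q(-x)$. From $u\in K$, the Metropolis walk proposes $y$ with density $q(y-u)$. It moves to $y$ with probability $1\{y\in K\}\min\{1,\ell(y)/\ell(u)\}$, and otherwise stays at $u$. Denote the one-step distribution by $P_u$ and the probability of moving by $p_u$. The \emph{Gaussian walk} has $q=N(0,\sigma^2I_d)$, and $h=\sigma\sqrt d$ is its typical step length. Step sizes $\sigma=\sigma_n$ are deterministic sequences. The global conductance is
$$
\phi=\inf_{0<\Pi(A)\le1/2}\frac1{\Pi(A)}\int_AP_u(K\setminus A)\,d\Pi(u).
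$$
All running times in BC are multiples of $1/\phi^2$. If $p_u\le p$ on a nonempty open subset of $K$, then $\phi\le p$, as one sees by taking for $A$ a small ball.

\begin{theorem}[Main Result on Conductance]\label{thm:main}
Assume M.1 and M.2, and put
$$
D=\rho+a\sqrt h+h^2=\Big(\frac{d^3}{n}\Big)^{1/2}+\Big(\frac{\sigma^2d^5}{n}\Big)^{1/4}+\sigma^2d .
$$
For any $\sigma>0$, the Gaussian walk satisfies \wpo
\begin{equation}\label{slow}
\phi\le\min\Big\{C\sigma,\ 2\exp\big(-\min\{d,D\}/L^3\big)\Big\}.
\end{equation}
For any $\sigma\le d^{-1/2}$, it satisfies \wpo
\begin{equation}\label{fast}
\phi\ge c\,\sigma\exp\big(-C\rho L-Ca\sqrt{hL}\big).
\end{equation}
\end{theorem}

The exponential bound in (\ref{slow}) combines the next two theorems. The first shows that the term $\rho$ is not special to Gaussian proposals.

\begin{theorem}[A Trap for Every Symmetric Proposal]\label{thm:vertex}
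Assume M.1, M.2 and $d^3/n\to\infty$. Let $q$ be any symmetric density, which may depend measurably on $(X_i,Y_i)_{i\le n}$. Then \wpo\ there is a nonempty open subset of $K\cap B(0,\sqrt d/10)$, adjacent to the least absolute deviations estimator, on which $p_u\le2e^{-\rho/4}$. In particular, $\phi\le2e^{-\rho/4}$.
\end{theorem}

The second shows that, unless the steps are very short, every near-maximizer of the criterion is a trap.

\begin{theorem}[The Mode Is a Trap]\label{thm:mode}
Assume M.1 and M.2. Consider the Gaussian walk with $\sigma\ge L^5\sqrt{d/n}$, and put
$$\Delta=L^{-2}\min\{d,\ a\sqrt h+h^2\}.$$
Then \wpo\ every $u\in K$ with $\ln\ell(u)\ge\max_K\ln\ell-\Delta$ satisfies $|u|\le\sqrt d/10$ and $p_u\le2e^{-\Delta}$. Moreover, $\phi\le2e^{-\Delta}$.
\end{theorem}

In our model, BC's rule for the step size gives $\sigma=1/(8d)$.

\begin{corollary}[The Best Possible Rates]\label{cor:rates}
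Assume M.1 and M.2. Each of the following bounds holds \wpo.

(i) Let $n\ge d^3L^2$. The Gaussian walk with $\sigma^{-2}=d+d^5L^2/n$ has $1/\phi^2\le C(d+d^5L^2/n)$, and every Gaussian walk has $1/\phi^2\ge cL^{-16}(d+d^5/n)$. The choice $\sigma=1/(8d)$ gives $cd\le1/\phi\le Cd$.

(ii) Let $n=o(d^3/L^2)$. Every walk covered by Theorem \ref{thm:vertex} has $\ln(1/\phi)\ge\rho/5$, so that $1/\phi$ exceeds every power of $d$. The Gaussian walk with $\sigma=1/(8d)$ has $\ln(1/\phi)\le C\rho L$.
\end{corollary}

\begin{proof}
The upper bounds on $1/\phi$ follow from (\ref{fast}), because $a\sqrt{hL}=(\sigma^2d^5L^2/n)^{1/4}$. The lower bound in (ii) is Theorem \ref{thm:vertex}. For (i), if $D\ge L^4$, then (\ref{slow}) gives $\phi\le2/n$, which suffices. Otherwise $\sigma^2d\le L^4$ and $\sigma^2d^5/n\le L^{16}$, and we use $\phi\le C\sigma$. This last inequality also gives $1/\phi\ge cd$ for $\sigma=1/(8d)$.
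\end{proof}

\begin{corollary}[A Normal Limit with a Frozen Walk]\label{cor:frozen}
Assume M.1, M.2, $d^3L^2/n\to0$ and $n\le d^{4-\delta}$. Let $\sigma=\sigma_0/\sqrt d$ with $\sigma_0>0$ fixed. Then $\int_\Lambda|f-\varphi|=o_p(1)$, and yet \wpo\ the Gaussian walk started at a maximizer of $Q_n$ makes no move during its first $\exp(d^{\delta/5})$ steps.
\end{corollary}

\begin{proof}
Apply Theorems \ref{thm:clt} and \ref{thm:mode}, with $\Delta\ge\sqrt{\sigma_0}\,d^{\delta/4}/L^2$. The probability of a move within $k$ steps is at most $kp_u$.
\end{proof}

\begin{remark}[Tuning by the Acceptance Rate]
For a target density $\pi$, the stationary acceptance rate is $\iint\min\{\pi(x),\pi(y)\}\,q(y-x)\,dx\,dy$. It changes by at most $2\int|\pi-\varphi|$ when $\pi$ is replaced by $\varphi$. Thus, in Corollary \ref{cor:frozen}, it has the same limit as for a normal target, about $0.234$ for $\sigma_0=2.38$ \cite{RGG}. The usual tuning rule therefore points to a step size at which the mode is a trap. Table \ref{tab} summarizes the regimes.
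\end{remark}

\begin{table}[ht]
\centering
\caption{The value of $1/\phi^2$ for the Gaussian walk when $n=d^{\,k}$, up to $o(1)$ in the exponents of $d$.}\label{tab}
\medskip
\begin{tabular}{llll}
\hline\hline
Sample size & $\sigma\asymp d^{-1/2}$ & $\sigma\asymp d^{-1}$ & Best $\sigma$\\
\hline
$k>4$ & $d$ & $d^2$ & $d$\\
$3<k<4$ & $\exp(d^{1-k/4})$ & $d^2$ & $d^{5-k}$\\
$2<k<3$ & $\exp(d^{1-k/4})$ & $\exp(d^{(3-k)/2})$ & $\exp(d^{(3-k)/2})$\\
$1<k<2$ & $\exp(d^{(3-k)/2})$ & $\exp(d^{(3-k)/2})$ & $\exp(d^{(3-k)/2})$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Proof of the Main Results}

\subsubsection{Outline of the Proof}

The hyperplanes depend only on $(X_i,e_i)$. Given the hyperplanes, the instruments $V_i$ attach a Gaussian weight to each of them. For Theorem \ref{thm:vertex}, we go to a vertex and take the favorable side of each of its $d$ hyperplanes. A proposal discards this advantage.

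For Theorem \ref{thm:mode}, Sudakov's inequality shows that most points have a much higher point nearby, and so cannot be nearly maximal. The difficulty is that the mode depends on the weights. We must therefore show that the exceptional points are rare under the proposal distribution from \emph{every} center.

For (\ref{fast}), we construct a Lipschitz map that sends a truncated normal distribution to a measure comparable with $\Pi$. The loss in this comparison is governed by the typical size of the noise rather than by its supremum.

\subsubsection{The Criterion on the Approximate Support}

Let $X$ and $V$ be the $n\times d$ matrices with rows $X_i'$ and $V_i'$, and let $e=(e_i)_{i\le n}$. Define
\begin{gather*}
\chi_i(t)=\sgn(e_i-X_i't/\sqrt n),\qquad \psi(\lambda)=n^{-1/2}\big(\chi_i(s+\lambda)\big)_{i\le n},\\
W(t)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\big(\chi_i(t)-\chi_i(0)\big)Z_i-E[\chi_i(t)Z_i]\Big\},\qquad
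\omega(r)=\Big(\frac{dLr}{\sqrt n}\Big)^{1/2}+\frac{dL}{\sqrt n}.
\end{gather*}
Thus $S_2(\lambda)=V'\psi(\lambda)$, and $\psi$ is a function of $(X,e)$ alone. Almost surely, any $d$ of the $X_i$ are linearly independent, and no $d+1$ of the hyperplanes meet. Hence the value of $\psi$ at any point is also taken on open sets arbitrarily close to that point.

\begin{lemma}\label{lem:emp}
The following hold \wpo. The norms $|s|$ and $|\zeta|$ lie in $[0.9\sqrt d,1.1\sqrt d]$, and $\max_i|Z_i|\le2\sqrt d$. Furthermore:

(a) $|W(t)-W(t')|\le C\omega(|t-t'|)$ for all $t,t'\in B(0,\sqrt n)$.

(b) For all $x,y\in\Lambda$,
$$c\frac{|x-y|}{\sqrt n}-C\frac{dL}n\le|\psi(x)-\psi(y)|^2\le C\frac{|x-y|}{\sqrt n}+C\frac{dL}n.$$

(c) For all $b>0$ and $x,y,x',y'\in\Lambda$ with $\max\{|x-y|,|x'-y'|\}\le b\le|y-y'|/4$,
$$|\langle\psi(x)-\psi(y),\psi(x')-\psi(y')\rangle|\le C\frac b{\sqrt n}\Big(\frac b{|y-y'|}\Big)^{1/2}+C\frac{dL}n.$$
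\end{lemma}

The main part of the noise in the criterion is
$$H(\lambda)=\langle(\lambda,-\zeta),\,W(s+\lambda)\rangle,\qquad\lambda\in\RR^d.$$

\begin{lemma}\label{lem:shape}
On the event of Lemma \ref{lem:emp}, for all $x,y\in B(0,6\sqrt d)$,
\begin{align}
|S(x)-(-x,\zeta)|&\le C\sqrt{\rho L},\label{S1}\\
|S(x)-S(y)|&\le|x-y|+C\omega(|x-y|),\label{S2}\\
\big|\ln\ell(x)+\tfrac12|x|^2-H(x)\big|&\le C\rho L,\label{H1}\\
|H(x)-H(y)|&\le C\big(a\sqrt{L|x-y|}+\rho L\big),\label{H2}\\
\big|\ln\ell(x)-\ln\ell(0)+\tfrac12|x|^2\big|&\le\tfrac14|x|^2+Cr_0^2.\label{loc}
\end{align}
Moreover, $\ln\ell(x)=-\frac12|x|^2+o(d)$ uniformly on this ball.
\end{lemma}

We also need a small-ball estimate. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Bounding the normal density by its maximum gives, for all $u$, $y$ and $\sigma$,
\begin{equation}\label{small}
P\big(|u+\sigma G-y|\le\sigma\sqrt d/10\big)\le(\sqrt e/10)^d\le e^{-d}.
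\end{equation}

\subsubsection{Proof of Theorem \ref{thm:vertex}}

\emph{Step 1. The vertex.} The convex function $\lambda\mapsto\sum_i|e_i-X_i'(s+\lambda)/\sqrt n|$ has subgradient $-S_1(\lambda)$. By (\ref{S1}) and (\ref{scales}), $-\lambda'S_1(\lambda)>0$ whenever $|\lambda|=r_0$. Hence all minimizers lie in $B(0,r_0)$. Some minimizer $u_0$ has exactly $d$ zero residuals \cite[Section 2.2]{Ko}. We choose $u_0$ as a function of $(X,e)$, and let $I$ index those residuals.

The $2^d$ sign patterns on $I$ correspond to $2^d$ open cells with $u_0$ in their closure. Optimality means that zero is in the convex hull of the values of $S_1$ on these cells. By (\ref{S2}), these values differ by at most $C\omega(0)$. Therefore $|S_1|^2\le Cd^2L^2/n=o(\rho)$ on each of the cells.

\emph{Step 2. A high cell.} Let $\psi^*$ be $\psi(u_0)$ with the coordinates in $I$ set to zero, and let $\zeta^*=V'\psi^*$. Given $(X,e)$, the vector $\zeta^*$ is $N(0,(1-d/n)I_d)$ and is independent of the $d\times d$ matrix $V_I$ with rows $V_i'$, $i\in I$. Hence, \wpo,
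$$
0.9\sqrt d\le|\zeta^*|\le1.1\sqrt d,\qquad \sum_{i\in I}|V_i'\zeta^*|\ge0.75\,d\,|\zeta^*|,\qquad\|V_I\|\le3\sqrt d.
$$
Let $\mathcal C$ be the cell adjacent to $u_0$ on which observation $i\in I$ has sign $-\sgn(V_i'\zeta^*)$. For $u\in\mathcal C$,
\begin{equation}\label{high}
|S(u)|^2\le|\zeta^*|^2-\frac2{\sqrt n}\sum_{i\in I}|V_i'\zeta^*|+\frac{9d^2}n+o(\rho)\le|\zeta^*|^2-\rho .
\end{equation}

\emph{Step 3. The proposals.} By (\ref{loc}), there is a constant $C_0$ such that $\ln\ell(y)-\ln\ell(u)\le-r_0^2\le-\rho$ whenever $|u|\le2r_0$, $y\in K$ and $|y|>C_0r_0$.

Now fix $y$ with $|y|\le C_0r_0$ and put $w=\psi(y)-\psi^*$. Lemma \ref{lem:emp}(b) gives $|w|^2\le Cr_0/\sqrt n$, and a comparison of coordinates gives $|\langle w,\psi^*\rangle|\le|w|^2$. We have
$$|S(y)|^2\ge|\zeta^*+V'w|^2\ge|\zeta^*|^2+2w'V\zeta^*.$$
Given $(X,e,\zeta^*)$, the variable $w'V\zeta^*$ is normal with mean $\langle w,\psi^*\rangle|\zeta^*|^2/|\psi^*|^2$ and variance at most $|w|^2|\zeta^*|^2$. Both are $O(dr_0/\sqrt n)=O(\rho r_0/\sqrt d)=o(\rho)$. Thus the conditional probability that $w'V\zeta^*<-\rho/4$ is at most $e^{-2\rho}$.

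Let $\mathcal E$ be the set of $y\in B(0,C_0r_0)$ for which this inequality holds. Since $q$ and $u_0$ are functions of $(X,e)$, Fubini's theorem and Markov's inequality give $\int_{\mathcal E}q(y-u_0)\,dy\le e^{-\rho}$, with conditional probability at least $1-e^{-\rho}$.

For $u\in\mathcal C\cap B(0,2r_0)$ and $y\in K\setminus\mathcal E$, the bounds above and (\ref{high}) give $\ell(y)/\ell(u)\le e^{-\rho/4}$. Therefore
$$p_u\le e^{-\rho/4}+e^{-\rho}+\int|q(y-u)-q(y-u_0)|\,dy.$$
Translation is continuous in $L^1$, so $p_u\le2e^{-\rho/4}$ for all $u\in\mathcal C$ close enough to $u_0$. \qed

\subsubsection{Proof of Theorem \ref{thm:mode}}

\emph{Step 1. Reduction.} Let $\mathcal G=\{y\in K:\ln\ell(y)\ge\max_K\ln\ell-2\Delta\}$. The maximum exists because $\ell$ takes finitely many values. By (\ref{loc}),
\begin{equation}\label{Gball}
|y|^2\le8\Delta+Cr_0^2=o(d)\qquad\text{for all }y\in\mathcal G.
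\end{equation}
In particular, the maximizers are interior to $K$, so the maximum is attained on an open set. The bound on $\phi$ thus follows from the bound on $p_u$. For $u$ as in the theorem, $p_u\le e^{-\Delta}+P(u+\sigma G\in\mathcal G)$. Since $\Delta=o(d)$, it suffices to prove that \wpo
\begin{equation}\label{goal}
\sup_{u\in K}P(u+\sigma G\in\mathcal G)\le e^{-cd}.
\end{equation}

Suppose that $h\ge C_1r_0$, for a large constant $C_1$. Then $a\sqrt h\le h^2$, so (\ref{Gball}) gives $\mathcal G\subset B(0,h/10)$. In this case (\ref{goal}) follows from (\ref{small}).

From now on let $h\le C_1r_0$. Then $h^2\le Ca\sqrt{hL}\le Cr_0^2$. Hence $\Delta\le Ca\sqrt h\,L^{-3/2}$ and $\mathcal G\subset B(0,Cr_0)$. Put
$$N=\lceil L^{5/4}\rceil,\qquad b=h/N^2,\qquad \nu=b/\sqrt n.$$
Using $dL^5/\sqrt n\le h\le C_1r_0$ and (\ref{scales}), we find
\begin{equation}\label{bscale}
\frac{dL}n=o\Big(\frac\nu N\Big),\qquad \Delta=o(a\sqrt b),\qquad r_0\big(b+\omega(b)\big)=o(a\sqrt b).
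\end{equation}
For the last relation, note that $r_0b/(a\sqrt b)\le Cr_0^{3/2}/(aN)=C\sqrt L/N$, and that $\omega(b)\le Ca\sqrt{bL/d}$.

\emph{Step 2. A Gaussian field.} Let $\psi_0=n^{-1/2}(\sgn e_i)_{i\le n}$. This is a unit vector, and $\zeta=V'\psi_0$. Take an auxiliary independent $g_0\sim N(0,1)$ and define
$$\eta=-(I_n-\psi_0\psi_0')V\zeta/|\zeta|+g_0\psi_0.$$
Given $(X,e,\zeta)$, the vector $\eta$ is $N(0,I_n)$. Also, $-V\zeta=|\zeta|\eta-(|\zeta|^2+g_0|\zeta|)\psi_0$.

Let $x,y\in B(0,Cr_0)$ with $|x-y|\le b$, and write $w=\psi(x)-\psi(y)$. Put $F=S-(0,\zeta)$. By (\ref{S1}), $|F|\le Cr_0$ at both points. Expanding the squares,
$$
\ln\ell(x)-\ln\ell(y)=-w'V\zeta-\tfrac12\langle F(x)+F(y),S(x)-S(y)\rangle .
$$
The last term is $o(a\sqrt b)$, by (\ref{S2}) and (\ref{bscale}). Next, $|\langle w,\psi_0\rangle|\le|w|^2\le C\nu$, and $d\nu=a\sqrt b\cdot\sqrt\nu=o(a\sqrt b)$. Since $|g_0|\le\sqrt d$ \wpo, we obtain, uniformly in such $x$ and $y$,
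\begin{equation}\label{lin}
\ln\ell(x)-\ln\ell(y)=|\zeta|\,\langle\eta,\psi(x)-\psi(y)\rangle+o(a\sqrt b).
\end{equation}

\emph{Step 3. Most points have a higher neighbor.} Condition on $(X,e,\zeta)$, in the event that Lemma \ref{lem:emp}(b,c) and the bounds on $|s|,|\zeta|$ hold. Write $P_\eta$ and $E_\eta$ for the conditional probability and expectation. Let $\mathcal P$ be a maximal $b/2$-separated subset of $B(0,b)$. It has at least $2^d$ points. For $y\in K$ put
$$\Gamma(y)=\max_{x\in\mathcal P}\,\langle\eta,\psi(y+x)-\psi(y)\rangle.$$
By Lemma \ref{lem:emp}(b) and (\ref{bscale}), the vectors $\psi(y+x)$, $x\in\mathcal P$, are at mutual distance at least $c\sqrt\nu$. Sudakov's inequality \cite[Theorem 13.4]{BLM} states that $E\max_j\langle\eta,w_j\rangle\ge c\,r\sqrt{\ln m}$ for any $m$ vectors $w_j$ at mutual distance at least $r$. Hence $E_\eta\Gamma(y)\ge2c_1\sqrt{d\nu}$ for a constant $c_1>0$. Define the exceptional set
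$$\mathcal B=\{y\in K:\Gamma(y)\le c_1\sqrt{d\nu}\}.$$

We claim that $\mathcal G\subset\mathcal B$. Note that $\sqrt d\cdot\sqrt{d\nu}=a\sqrt b$. If $y\in\mathcal G\setminus\mathcal B$, then (\ref{lin}) and (\ref{bscale}) yield a point $y+x\in K$ with $\ln\ell(y+x)>\ln\ell(y)+2\Delta$. This contradicts the definition of $\mathcal G$.

\emph{Step 4. The exceptional set is small from every center.} Call $y_1,\dots,y_N$ \emph{separated} if their mutual distances exceed $h/10$. Take separated points in $K$ and any $x_1,\dots,x_N\in\mathcal P$, and put $w_j=\psi(y_j+x_j)-\psi(y_j)$. Lemma \ref{lem:emp}(b,c) and (\ref{bscale}) give $|w_j|^2\le C\nu$, and $|\langle w_j,w_l\rangle|\le C\nu/N$ for $j\ne l$. Therefore $|\sum_jw_j|^2\le CN\nu$.

It follows that $\sum_j\Gamma(y_j)$ is a $C\sqrt{N\nu}$-Lipschitz function of $\eta$. Its mean is at least $2c_1N\sqrt{d\nu}$. A $\kappa$-Lipschitz function of $\eta$ falls $t$ below its mean with probability at most $e^{-t^2/(2\kappa^2)}$ \cite[Theorem 5.6]{BLM}. Hence
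\begin{equation}\label{joint}
P_\eta(y_1,\dots,y_N\in\mathcal B)\le e^{-c_2Nd}.
\end{equation}

Let $\pi(u)=P(u+\sigma G\in\mathcal B)$, where the probability refers to $G$ only. Draw $N$ independent proposals from $u$, one at a time. By (\ref{small}), they are separated and all lie in $\mathcal B$ with probability at least $(\pi(u)-Ne^{-d})_+^N$. Fubini's theorem and (\ref{joint}) give $E_\eta(\pi(u)-Ne^{-d})_+^N\le e^{-c_2Nd}$. By Markov's inequality,
$$P_\eta\big(\pi(u)>Ne^{-d}+e^{-c_2d/2}\big)\le e^{-c_2Nd/2}.$$

The ball $K$ has a $\sigma$-net with at most $e^{CdL}$ points, and $N/L\to\infty$. So, \wpo, we have $\pi\le Ne^{-d}+e^{-c_2d/2}$ on the whole net. Finally, the Cauchy--Schwarz inequality for the ratio of two normal densities gives $\pi(u)^2\le e^{|u-u'|^2/\sigma^2}\pi(u')$. Thus $\pi\le e^{-cd}$ on all of $K$, which proves (\ref{goal}). \qed

\subsubsection{An Iso-perimetric Inequality}

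We smooth the noise by the Ornstein--Uhlenbeck semigroup. For $\tau>0$ put
$$\beta=\beta(\tau)=(1-e^{-2\tau})^{1/2},\qquad U_\tau(x)=E_G\,H(e^{-\tau}x+\beta G).$$
The function $U$ is smooth and solves
\begin{equation}\label{OU}
\partial_\tau U=\tr\nabla^2U-x'\nabla U.
\end{equation}
Define $\tau_0$ by $\beta(\tau_0)=\beta_0:=L\sqrt{d/n}$. Let $K_1=B(0,\frac52\sqrt d)$ and $K_2=B(0,3\sqrt d)$.

\begin{lemma}\label{lem:smooth}
With probability tending to one, for all $x\in K_2$ and $\tau\ge\tau_0$,
$$
|\nabla U_\tau(x)|\le Ce^{-\tau}\frac{\sqrt{\rho L}}{\beta^{1/2}},\qquad
\|\nabla^2U_\tau(x)\|\le Ce^{-\tau}\frac{\sqrt{\rho L}}{\beta^{3/2}},\qquad
|U_{\tau_0}(x)-H(x)|\le C\rho L.
$$
\end{lemma}

The gradient bound is smaller, by a factor $\sqrt d$, than the one obtained from (\ref{H2}) alone. The gain arises because each observation depends on $\lambda$ through a single random direction. The next lemma is deterministic.

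\begin{lemma}[Approximate Transport]\label{lem:flow}
Let $U$ be a smooth solution of (\ref{OU}) for $\tau\in[\tau_0,\tau_1]$. Let $A_0$, $A_1$ and $A_2$ be the integrals over this interval of
$$\sup_{K_2}|\nabla U_\tau|,\qquad\sup_{K_2}|\nabla U_\tau|^2,\qquad\sup_{K_2}\|\nabla^2U_\tau\|,$$
respectively. Suppose that $A_0<\sqrt d/2$. Then there is an $e^{A_2}$-Lipschitz map $T:K_1\to K_2$ whose image contains $K$, with the following property. It sends the measure with density $e^{U_{\tau_1}}\varphi$ on $K_1$ to a measure whose density on $T(K_1)$ lies between $e^{U_{\tau_0}-A_1}\varphi$ and $e^{U_{\tau_0}}\varphi$.
\end{lemma}

\begin{proof}
Consider the flow $\dot x_\tau=-\nabla U_\tau(x_\tau)$, and let $T$ map $x_{\tau_1}\in K_1$ to $x_{\tau_0}$. Trajectories travel a distance of at most $A_0$ while in $K_2$. Hence $T$ is well defined, and it is a diffeomorphism onto its image. Running the flow forward from $K$ shows that the image contains $K$. Gronwall's inequality gives the Lipschitz constant.

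Let $\mathcal J_\tau=\det(\partial x_\tau/\partial x_{\tau_0})$, so that $\frac d{d\tau}\ln\mathcal J_\tau=-\tr\nabla^2U_\tau(x_\tau)$. By (\ref{OU}),
\begin{align*}
\frac d{d\tau}\Big\{U_\tau(x_\tau)-\tfrac12|x_\tau|^2+\ln\mathcal J_\tau\Big\}
&=(\tr\nabla^2U-x_\tau'\nabla U)-|\nabla U|^2+x_\tau'\nabla U-\tr\nabla^2U\\
&=-|\nabla U_\tau(x_\tau)|^2 .
\end{align*}
The image measure has density $e^{U_{\tau_1}(x_{\tau_1})}\varphi(x_{\tau_1})\mathcal J_{\tau_1}$ at the point $x_{\tau_0}$. Integrating the identity finishes the proof.
\end{proof}

Since $\beta\sim\sqrt{2\tau}$ near zero, Lemma \ref{lem:smooth} gives, for every $\tau_1$,
\begin{equation}\label{As}
A_0+A_2\le C\sqrt{\rho L}=o(\sqrt d),\qquad A_1\le C\rho L.
\end{equation}
We fix $\tau_1$ so large that $|U_{\tau_1}-\bar H|\le\rho L$ on $K_2$, where $\bar H=U_{\tau_1}(0)$.

\begin{corollary}[Iso-perimetric Inequality]\label{cor:iso}
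With probability tending to one, every measurable partition $K=E_1\cup E_2\cup E_3$ with $\operatorname{dist}(E_1,E_2)\ge t$, where $t\le1$, satisfies
$$\Pi(E_3)\ge c\,t\,e^{-C\rho L}\min\{\Pi(E_1),\Pi(E_2)\}.$$
\end{corollary}

\begin{proof}
Let $\gamma$ be the standard normal distribution conditioned on $K_1$. By Lemmas \ref{lem:smooth} and \ref{lem:flow}, (\ref{As}) and (\ref{H1}), the image of $\gamma$ under $T$ has density $c_*\,\ell\,e^{O(\rho L)}$ on $T(K_1)$. Here $c_*$ does not depend on the point.

We fold the part outside $K$ back into $K$. Put $R=2\sqrt d$. Let $\Psi$ be the identity on $K$, and let it send a point $x^*$ of norm $R+r$, $0<r\le R/2$, to the point $x$ of norm $R-r$ on the same ray. This map is 1-Lipschitz on $K_2$. By (\ref{H1}) and (\ref{H2}), the folded density at $x$, divided by $c_*\ell(x)$, is at most
\begin{align*}
e^{C\rho L}\,\frac{\ell(x^*)}{\ell(x)}\Big(\frac{R+r}{R-r}\Big)^{d-1}
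&\le\exp\big(C\rho L-4r\sqrt d+Ca\sqrt{Lr}+2r\sqrt d\big)\le e^{C\rho L}.
\end{align*}
The last step maximizes over $r$ and uses $a^2/\sqrt d=\rho$. Thus the image $\tilde\Pi$ of $\gamma$ under $\Psi\circ T$ satisfies $\frac12e^{-C\rho L}\le d\tilde\Pi/d\Pi\le2e^{C\rho L}$.

The preimages of $E_1$ and $E_2$ are at distance at least $t'=te^{-A_2}$. For $\gamma$ we use the inequality of Kannan and Li \cite{KL}, in the form of Corollary 1 of BC with no perturbation. It states that if two sets in a three-set partition of the ball are at distance at least $t'$, then the third has measure at least $\sqrt{2/\pi}\,t'e^{-t'^2/8}$ times the smaller of their measures. The claim follows, because $A_2\le C(1+\rho L)$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1. Proof of (\ref{slow}).} By Lemma \ref{lem:shape} and (\ref{small}), every ball of radius $\sqrt d/10$ has $\Pi$-measure at most $e^{-d+o(d)}$. So some coordinate $\lambda_j$ has variance at least $c$ under $\Pi$. Its Dirichlet form is at most $\sigma^2/2$, and therefore the spectral gap is at most $C\sigma^2$. The gap is at least $\phi^2/2$ by Cheeger's inequality \cite[Theorem 3.5]{LaS}. Hence $\phi\le C\sigma$.

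If $\sigma\ge L^5\sqrt{d/n}$, then $a\sqrt h\ge\rho$, and the exponential bound follows from Theorem \ref{thm:mode}. For smaller $\sigma$ we have $D\le2\rho L^{5/2}$. The bound is trivial unless $D\ge L^3\ln2$. In that case $\rho\ge c\sqrt L$, and Theorem \ref{thm:vertex} applies.

\emph{Step 2. Overlap of the one-step distributions.} Let $h\le1$, and let $u,v\in K$ with $|u-v|\le\sigma/100$. Let $\hat u$ be a unit vector with $u=|u|\hat u$, and put
$$\mathcal A=\{u+\sigma g:\ |g|\le2\sqrt d,\ \hat u'g\le-2\}.$$
For $y\in\mathcal A$ we have $|y-u|\le2h$ and $|y|^2\le|u|^2-4\sigma|u|+4h^2$. If $|u|\le2\sqrt d-2$, the first bound shows that $y\in K$. Otherwise $\sigma|u|\ge h\ge h^2$, and the second bound does. In both cases $|y|^2\le\min\{|u|^2,|v|^2\}+5$.

By (\ref{H1}) and (\ref{H2}), a proposal in $\mathcal A$ is accepted, from $u$ and from $v$, with probability at least $c\exp(-C\rho L-Ca\sqrt{hL})$. The proposal from $u$ falls in $\mathcal A$ with probability at least $0.02$. The two proposal distributions are within $0.01$ in total variation. Therefore
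$$\|P_u-P_v\|_{TV}<1-c_n,\qquad c_n=c\exp\big(-C\rho L-Ca\sqrt{hL}\big).$$

\emph{Step 3. Proof of (\ref{fast}).} We use the argument of \cite{LS} and BC. Fix $A$ with $\Pi(A)\le1/2$. Let $E_1$ and $E_2$ consist of the points of $A$ and of $K\setminus A$, respectively, that leave their own set in one step with probability less than $c_n/2$. Let $E_3$ be the rest of $K$. By reversibility, the flow out of $A$ is at least $c_n\Pi(E_3)/4$.

If $\Pi(E_1)\le\Pi(A)/2$ or $\Pi(E_2)\le\Pi(K\setminus A)/2$, then $\Pi(E_3)\ge\Pi(A)/2$. Otherwise we apply Corollary \ref{cor:iso}, since Step 2 gives $\operatorname{dist}(E_1,E_2)\ge\sigma/100$. In both cases $\Pi(E_3)\ge c\,\sigma e^{-C\rho L}\,\Pi(A)$, and (\ref{fast}) follows. \qed

\section{The complexity of Monte Carlo integration}\label{sec:int}

BC estimate $\mu_g=\int g\,d\Pi$, for bounded $g$, by averaging $g$ over one long run, over a subsample of it, or over several runs. Our results bound the cost of these schemes from both sides.

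\begin{corollary}[Complexity of Integration]\label{cor:int}
Assume M.1 and M.2. The following hold \wpo, with mean square errors taken conditionally on the data.

(i) Let $n\ge d^3L^2$ and $\sigma^{-2}=d+d^5L^2/n$. For every $g$ with $|g|\le1$, an average over $C(d+d^5L^2/n)/\varepsilon$ steps of the stationary Gaussian walk has mean square error at most $\varepsilon$.

(ii) Let $g=1\{|\lambda|\le\sqrt d/10\}$. In the setting of Theorem \ref{thm:mode}, start all runs at a maximizer of $Q_n$. Then any average of $g$ over visited points has mean square error at least $1/3$ if the total number of steps is at most $e^\Delta/4$. In the setting of Theorem \ref{thm:vertex} the same holds, with $e^{\rho/4}/4$ steps, from any point of the open set found there.
\end{corollary}

\begin{proof}
An average of $k$ stationary draws of a reversible chain has variance at most $4\operatorname{Var}_\Pi(g)/(k\phi^2)$ \cite{LS}. Part (i) thus follows from Corollary \ref{cor:rates}. For (ii), no move occurs with probability at least $1/2$, and the average then equals one. But $\mu_g\le e^{-d+o(d)}$, by Lemma \ref{lem:shape} and (\ref{small}).
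\end{proof}

\section{Conclusion}

In an over-identified Gaussian median regression, and up to logarithmic factors, BC's guarantee extends from $n\gg d^5$ to $n\gg d^3$. Below that size, none of the symmetric proposals covered by Theorem \ref{thm:vertex} has polynomial conductance. Above it, the best Gaussian walk has $1/\phi^2\approx d+d^5/n$. The conventional step size needs $n\gg d^4$, although the quasi-posterior is already asymptotically normal for $n\gg d^3$.

These results have limits. The lower bounds use over-identification and Gaussian instruments, and we have not optimized the powers of $\ln n$. They concern the global conductance and the starting points described in Theorems \ref{thm:vertex} and \ref{thm:mode}. We make no claim of slow mixing from a typical draw of the quasi-posterior, or for algorithms other than Metropolis walks.

\appendix
\section{Proofs of Other Results}

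We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. Let $\xi_i$ be i.i.d.\ with $E|\xi_i|^k\le k!\,C^k\nu$ for all integers $k\ge2$. Then, with probability at least $1-2e^{-x}$,
\begin{equation}\label{bern}
\Big|\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-E\xi_i)\Big|\le C\Big(\sqrt{\nu x}+\frac x{\sqrt n}\Big).
\end{equation}
We always take $x$ to be a large multiple of $dL$, which allows a union bound over $e^{CdL}$ cases. The density of $e_i$ is at most $1/2$, so
\begin{equation}\label{flip}
P\big(\chi_i(t)\ne\chi_i(t')\mid Z_i\big)\le\frac{|X_i'(t-t')|}{2\sqrt n}.
\end{equation}

\noindent\textbf{Proof of Lemma \ref{lem:emp}.} Estimates of this kind are standard; compare He and Shao \cite{HS}. The bounds on the norms are chi-square tail bounds, since $(s,\zeta)\sim N(0,I_{2d})$ and $n\le d^{1/\delta}$.

Let $\mathcal N$ be an $n^{-2}$-net of $B(0,\sqrt n)$, and let $\mathcal V$ be a $1/2$-net of the unit sphere of $\RR^{2d}$. Both can be chosen with at most $e^{CdL}$ points. By (\ref{flip}), the variables $\xi_i=v'Z_i(\chi_i(t)-\chi_i(t'))$ satisfy the moment condition with $\nu=|t-t'|/\sqrt n$. A union bound over $v\in\mathcal V$ and $t,t'\in\mathcal N$ proves (a) on $\mathcal N$.

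Next put $J_i(t)=1\{|e_i-X_i't/\sqrt n|\le n^{-2}\}$. The variables $(1+|v'Z_i|)J_i(t)$ satisfy the moment condition with $\nu=n^{-2}$. Hence $\sum_i(1+|v'Z_i|)J_i(t)\le CdL$ for all $t\in\mathcal N$ and $v\in\mathcal V$. If $|t-t'|\le n^{-2}$ and $|X_i|\le\sqrt n$, then $\chi_i(t)\ne\chi_i(t')$ forces $J_i(t)=1$. Thus moving a point to the net changes at most $CdL$ signs. Together with (\ref{flip}) for the mean, this also shows that $W$ changes by at most $CdL/\sqrt n$. This proves (a).

Now consider the event that observation $i$ changes sign both between $t_1,t_2$ and between $t_3,t_4$, and let $p$ be its probability. Apply (\ref{bern}) on the net with $\nu=p$, and use the preceding paragraph. We find that the number of such observations lies between $np/2-CdL$ and $2np+CdL$, simultaneously for all $t_1,\dots,t_4\in B(0,\sqrt n)$.

If the two pairs coincide, then $\pi p$ is the angle between the vectors $(\sqrt{2/\pi},-t_1/\sqrt n)$ and $(\sqrt{2/\pi},-t_2/\sqrt n)$. This angle is of order $|t_1-t_2|/\sqrt n$, which proves (b).

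For (c), put $z=y-y'$, $z_1=x-y$ and $z_2=x'-y'$. Both signs can change only if $|X_i'z|\le2\max_j|X_i'z_j|$. The probability that $|X_i'z|\le2|X_i'z_j|$ is the angle between $z+2z_j$ and $z-2z_j$, divided by $\pi$. It is therefore at most $Cb/|z|$. By (\ref{flip}) and the Cauchy--Schwarz inequality, $p\le C(b/\sqrt n)(b/|z|)^{1/2}$. Each such observation contributes $\pm4/n$ to the inner product, and the others contribute zero. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:shape}.} Gaussian integration by parts gives $\sqrt n\,E[\chi_i(t)Z_i]=(-m(t),0)$, where
$$m(t)=t\,\big(1+\pi|t|^2/(2n)\big)^{-1/2}.$$
The map $m$ is 1-Lipschitz, and $|m(t)-t|\le|t|^3/n$. With $t=s+\lambda$, we have
\begin{equation}\label{dec}
S(\lambda)=(-\lambda,\zeta)+\mathcal R(\lambda),\qquad \mathcal R(\lambda)=W(t)+(t-m(t),0),
\end{equation}
and hence
\begin{equation}\label{dec2}
\ln\ell(\lambda)=-\tfrac12|\lambda|^2+\langle(\lambda,-\zeta),\mathcal R(\lambda)\rangle-\tfrac12|\mathcal R(\lambda)|^2.
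\end{equation}
On $B(0,6\sqrt d)$, Lemma \ref{lem:emp}(a) gives $|W(t)|\le C\omega(\sqrt d)\le C\sqrt{\rho L}$, while $|t-m(t)|\le Cd^{3/2}/n$. In view of (\ref{scales}), this proves (\ref{S1}), (\ref{S2}) and (\ref{H1}). It also gives $|H|\le C\sqrt{d\rho L}=o(d)$, which proves the last claim.

For $r=|x-y|$ we have $|H(x)-H(y)|\le C\sqrt d\,\omega(r)+Cr\sqrt{\rho L}$. Here $\sqrt d\,\omega(r)=a\sqrt{Lr}+\rho L$, and $r\sqrt{\rho L}\le Ca\sqrt{Lr}$ because $r\le12\sqrt d$. This is (\ref{H2}). Finally, Young's inequality gives $Ca\sqrt{L|x|}\le|x|^2/4+C'r_0^2$, and (\ref{loc}) follows. \qed

\medskip\noindent\textbf{Proof of Lemma \ref{lem:smooth}.} \emph{Step 1. The gradient.} Put $M(z,\beta)=E_G[G\,H(z+\beta G)]$, so that $\nabla U_\tau(x)=e^{-\tau}\beta^{-1}M(e^{-\tau}x,\beta)$. We show that \wpo
\begin{equation}\label{Mb}
|M(z,\beta)|\le C\sqrt{\beta\rho L}\qquad\text{for all }|z|\le6\sqrt d,\ \beta_0/2\le\beta\le1.
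\end{equation}
In the definition of $H$, first replace $s$ and $\zeta$ by fixed vectors of norm at most $1.1\sqrt d$. Fix also $z$, $\beta$ and a unit vector $v$. Then $H(x)$ is the centered and normalized sum of the terms $k_i(X_i'x)$, where
$$
k_i(u)=(u-V_i'\zeta)\,D_i(u),\qquad D_i(u)=\sgn\big(e_i-(X_i's+u)/\sqrt n\big)-\sgn e_i.
$$
Only the component of $G$ along $X_i$ affects the $i$th term. Hence $v'M(z,\beta)=n^{-1/2}\sum_i(\xi_i-E\xi_i)$, where
$$
\xi_i=\frac{v'X_i}{|X_i|}\,E_g\big[g\,\{k_i(u+w)-k_i(u)\}\big],\qquad u=X_i'z,\quad w=\beta|X_i|g,\quad g\sim N(0,1).
$$
We write the increment as
$$k_i(u+w)-k_i(u)=(u+w-V_i'\zeta)\{D_i(u+w)-D_i(u)\}+wD_i(u).$$
Given $(Z_i,g)$, the first term is nonzero with probability at most $|w|/\sqrt n$. The second is nonzero with probability at most $|X_i'(s+z)|/\sqrt n$.

Put $\alpha_i=|v'X_i|/|X_i|$ and $\Xi_i=|X_i'z|+|X_i's|+|V_i'\zeta|+|X_i|$. By Jensen's inequality,
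$$|\xi_i|\le C\alpha_i\Xi_i,\qquad E[\xi_i^2\mid Z_i]\le C\alpha_i^2\,\Xi_i^3\,\beta/\sqrt n.$$
The $L^k$ norms of $\alpha_i$ and $\Xi_i$ are at most $C\sqrt{k/d}$ and $C\sqrt{kd}$. By the Cauchy--Schwarz inequality, for $k\ge2$,
$$E|\xi_i|^k\le C^k\frac\beta{\sqrt n}E[\alpha_i^k\,\Xi_i^{k+1}]\le k!\,C^k\beta\sqrt{d/n}.$$
So (\ref{bern}) bounds $|v'M|$ by $C(\sqrt{\beta\rho L}+dL/\sqrt n)$. The second term equals $\sqrt{\beta_0\rho L}$ and is absorbed by the first.

To make this uniform, note that $|W|\le Cn$ on all of $\RR^d$ when $\max_i|Z_i|\le2\sqrt d$. After the change of variables $t=s+z+\beta G$, the vector $M$ is the integral of $W(t)$ against a normal density times a polynomial. Since $\beta\ge1/n$, it is $n^C$-Lipschitz in $(s,\zeta,z,\beta)$. Take a union bound over a net of these parameters with mesh $n^{-C-1}$, and over a $1/2$-net of $v$. There are $e^{CdL}$ cases. This proves (\ref{Mb}) for all $s$ and $\zeta$ at once, and in particular for their realized values.

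\emph{Step 2. The Hessian.} Let $\beta'=\beta(\tau/2)\ge\beta/\sqrt2$. The semigroup property and integration by parts give
$$\nabla^2U_\tau(x)=\frac{e^{-\tau}}{\beta'}\,E_G\big[\nabla U_{\tau/2}(e^{-\tau/2}x+\beta'G)\,G'\big].$$
The expectation has operator norm at most $(E_G|\nabla U_{\tau/2}(e^{-\tau/2}x+\beta'G)|^2)^{1/2}$. When $|G|\le3\sqrt d$, we apply (\ref{Mb}). The complementary event has probability at most $e^{-cd}$, and there the crude bound $|\nabla U_{\tau/2}(y)|\le n^C(1+|y|)$ shows that its contribution is negligible.

\emph{Step 3. The smoothing error.} If $x\in K_2$ and $|G|\le3\sqrt d$, then $|e^{-\tau_0}x+\beta_0G-x|\le6\beta_0\sqrt d$. Since $a(L\beta_0\sqrt d)^{1/2}=\rho L$, inequality (\ref{H2}) bounds the change in $H$ by $C\rho L$. The event $|G|>3\sqrt d$ is again negligible, because $|H(y)|\le n^C(1+|y|)$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:clt}.} Let $\lambda\in\Lambda\setminus K$ and $t=s+\lambda$. Then $|t|\le2|\lambda|$ and $|\zeta|\le|\lambda|$. By Lemma \ref{lem:emp}(a), $|W(t)|=o(|\lambda|)$ uniformly.

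If $|t|\le\sqrt n/20$, then (\ref{dec}) gives $|\mathcal R(\lambda)|\le|\lambda|/100$, and (\ref{dec2}) gives $\ln\ell(\lambda)\le-0.45|\lambda|^2$. The integral of $\ell$ over this region is at most
$$(2\pi)^{d/2}\,0.9^{-d/2}\,P(|G|^2>3.6d)\le(2\pi)^{d/2}e^{-d/2}.$$
If $|t|>\sqrt n/20$, then $|m(t)|\ge c\sqrt n$, so that $\ln\ell(\lambda)\le-cn$. This region has volume at most $(2\sqrt n)^d=e^{o(n)}$. On the other hand, Lemma \ref{lem:shape} gives $\int_K\ell=(2\pi)^{d/2}e^{o(d)}$ and $\ln\ell(0)=o(d)$. The first two claims follow.

Now let $\rho L\to0$, and put $\tilde H=H-\bar H$. Apply Lemma \ref{lem:flow} to $U$ and to $-U$, and compare total masses. With Lemma \ref{lem:smooth} and (\ref{As}), this gives $\int_Ke^{\pm\tilde H}\varphi\le e^{C\rho L}$. Therefore
$$\int_K\big(e^{\tilde H/2}-e^{-\tilde H/2}\big)^2\varphi\le2e^{C\rho L}-2\int_K\varphi\to0.$$
By the Cauchy--Schwarz inequality, $\int_K|e^{\tilde H}-1|\,\varphi\to0$. By (\ref{H1}), $\ell$ is proportional on $K$ to $e^{\tilde H+o(1)}\varphi$, uniformly. Since $f$ and $\varphi$ both give $K$ a mass tending to one, the theorem follows. \qed

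\end{document}
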